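# A sharp threshold for the balancing principle in ℓ¹-TV image restoration with impulsive noise

Claude

*Autonomous unpublished manuscript*

The balancing principle for ℓ¹-TV restoration contains a weight $\sigma>1$ that is tuned by hand. The admissible weights are studied for $n\times n$ images as $n\to\infty$, with a fixed nonconstant scene of bounded variation, a fixed blurring kernel and independent impulsive noise. This covers salt-and-pepper noise of any density below one on piecewise continuous scenes. There is a sharp threshold $\sigma-1=C_*\sqrt{\log n}/n$ with an explicit constant. Below it, no solution of the balancing equation approaches the true image. Above it, the fixed point iteration is consistent, provided that $\sigma\to1$ and the initial guess is suitable. Selecting the smallest solvable weight over a fixed search interval gives a rule without tuning constants whose mean absolute error is $O(\sqrt{\log n}/n)$. Under salt-and-pepper noise, no choice of the regularization parameter has a better worst-case order. For Laplace noise the threshold has order $(\log n)^{3/4}/n$.

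## 1. Introduction

An image $u_t\in X=\mathbb R^{n\times n}$ is to be recovered from blurred and noisy data $f=Ku_t+\eta$. When the noise $\eta$ is impulsive, a standard estimate is a solution $u_\alpha$ of

$$(\mathcal P)\qquad \min_{u\in X}\ \big\{\mathcal J_\alpha(u):=\|Ku-f\|_1+\alpha\,\mathrm{TV}(u)\big\}.$$

Clason, Jin and Kunisch [5] proposed to determine $\alpha$ from the balancing equation

$$(1.1)\qquad (\sigma-1)\|Ku_\alpha-f\|_1=\alpha\,\mathrm{TV}(u_\alpha),$$

which they solve by the iteration

$$(1.2)\qquad \alpha_{k+1}=(\sigma-1)\frac{\|Ku_{\alpha_k}-f\|_1}{\mathrm{TV}(u_{\alpha_k})}.$$

The rule needs no noise level, but it needs the weight $\sigma$. The values $1.01$ and $1.04$ are used in [5] for two types of noise, on experimental grounds. We ask how close to one the weight may be, and what is selected at the smallest weight for which (1.1) can be solved.

The principle was derived in [6] and is related to the local minimum criterion [16]. Ito, Jin and Takeuchi [11] proved a posteriori error estimates for rules of this type. Hohage and Werner [9] obtained convergence rates for $L^1$ fitting with a priori parameters as the corrupted set becomes small. Parameter choice for impulsive noise is also treated in [13]. In statistics, risk bounds that are optimal up to logarithmic factors are known for TV denoising with quadratic loss [10] and with quantile loss [15]. More recently, Zhang [17] derived elementwise bounds for quadratic loss and Gaussian noise, using a lattice animal estimate of Ding and Wirth [7]. We know of no result that says for which weights (1.1) is consistent when a fixed fraction of the pixels is corrupted.

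We answer this question in the limit $n\to\infty$, for a fixed kernel and a fixed scene of total variation $V>0$. Suppose that the noise is independent, has mean absolute value $\delta$, and takes its more frequent sign with probability $p<1/2$; Assumption 2.2 gives the precise conditions. Define

$$D_p(t)=\frac{1+t}{2}\log\frac{1+t}{2p}+\frac{1-t}{2}\log\frac{1-t}{2(1-p)},\qquad v=v(p)=\sup_{0<t<1}\frac{t^2}{2D_p(t)},$$

and

$$(1.3)\qquad \alpha_*=\frac{\sqrt{2v\log n}}{\kappa},\qquad \gamma_*=\frac{V\alpha_*}{\delta n},$$

where $\kappa=2\sqrt\pi$ for isotropic and $\kappa=4$ for anisotropic total variation.

The main result, Theorem 4.1, is that $\sigma-1=\gamma_*$ is a sharp threshold. If $\sigma-1$ is smaller by any fixed factor, all solutions of (1.1) stay away from $u_t$, and (1.2) collapses in two steps from every $\alpha_0=o(n)$. If $\sigma-1$ is larger by any fixed factor and tends to zero, then (1.2), started for example at $\sqrt n$, is consistent and is within a factor $1+o(1)$ of its limit after one step.

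The smallest weight for which (1.1) has a solution $\alpha\in[n^{-1/2},n^{1/2}]$ selects $\alpha=(1+o(1))\alpha_*$, without knowledge of $p$, $\delta$ or $V$ (Theorem 4.3). For images of bounded variation with contrast bounded below, this rule has error $O(\sqrt{\log n}/n)$. Under salt-and-pepper noise, even a parameter chosen with knowledge of $u_t$ cannot improve this order in the worst case (Theorem 4.4). For $p=1/2$, which includes Laplace noise, we determine the order of the threshold but not its constant (Theorem 5.2).

Several ideas come from earlier work. The comparison of area and perimeter on level sets is the geometric view of ℓ¹-TV developed in [4]. Constants like $v(p)$ occur in the theory of standardized increments of random walks [12]. Critical tuning parameters for the Lasso are studied in [3]. The exponent $3/4$ goes back to Leighton and Shor [14], and we take it from [7]. The main new tool is a noise estimate with a random spatial weight (Theorem 3.1). It has the sharp constant, and it applies with blur and with isotropic discrete total variation, where $(\mathcal P)$ does not decompose into level sets.

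Section 2 describes the image and the noise. Section 3 analyzes the minimizers on both sides of $\alpha_*$, and Section 4 draws the consequences for parameter choice. Section 5 treats $p=1/2$. The noise estimate is proved in Appendix A.

### Notation

Pixels are points $x$ of the discrete torus $\mathbb Z_n^2$. The operator $\nabla$ is the periodic forward difference gradient, and $\operatorname{div}=-\nabla^*$. We set

$$\mathrm{TV}(u)=\sum_x|\nabla u(x)|,\qquad \varphi(u)=\|Ku-f\|_1,\qquad \operatorname{err}(u)=n^{-2}\|u-u_t\|_1 .$$

The norm $|\cdot|$ on $\mathbb R^2$ is Euclidean in the isotropic case and the ℓ¹ norm in the anisotropic case, with dual norm $|\cdot|_*$. Perimeter and total variation in the continuum refer to the same norm. Thus $\operatorname{Per}(E)\ge\kappa|E|^{1/2}$ for bounded $E\subset\mathbb R^2$, with equality for discs and for axis-parallel squares, respectively. For standard facts on functions of bounded variation we refer to [1]. For finite $A\subset\mathbb Z^2$, the set $\partial A$ consists of the lattice edges with exactly one endpoint in $A$.

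For $\alpha\ge0$, the set of minimizers of $\mathcal J_\alpha$ is $\mathcal M_\alpha$. We abbreviate $w=u-u_t$ and $\gamma=\sigma-1$ throughout.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. In such statements, $o(1)$ is a quantity bounded by a deterministic null sequence. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

## 2. Problem setting

### 2.1. Image model

The operator $K$ is the periodic convolution with a fixed nonnegative kernel of finite support and sum one. The case $K=I$ is allowed. Since $K$ is an average of translations, there is a constant $\omega$ with

$$(2.1)\qquad \|Kz\|_1\le\|z\|_1,\qquad \|Kz-z\|_1\le\omega\,\mathrm{TV}(z)\qquad(z\in X).$$

All sets $\mathcal M_\alpha$ are nonempty. As $\alpha$ increases, $\mathrm{TV}$ is nonincreasing and $\varphi$ is nondecreasing along any selection of minimizers [5, Lemma 4.1].

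Except in Theorem 4.4, we fix a nonconstant scene $u^\dagger\in BV(\mathbb R^2/\mathbb Z^2)$ with total variation $V$, and $u_t(x)$ is the mean of $u^\dagger$ over the cell $(x+[0,1)^2)/n$.

**Lemma 2.1.** *The image $u_t$ satisfies, with $M=2V$,*

$$(2.2)\qquad \mathrm{TV}(u_t)\le Mn .$$

*For each $R\ge1$ there is $u^R\in X$ with $\|u^R-u_t\|_1\le CRn$ and $\mathrm{TV}(u^R)\le(V+C/R)n$.*

*For each $\varepsilon>0$ there is a smooth periodic field $\zeta$ with $|\zeta|_*\le1$ such that $\zeta_n(x)=\zeta(x/n)$ satisfies $\langle\zeta_n,\nabla u_t\rangle\ge(V-\varepsilon)n$ for large $n$. For such $n$,*

$$(2.3)\qquad \mathrm{TV}(u)\ge\big(V-\varepsilon-C_\varepsilon\operatorname{err}(u)\big)n\qquad(u\in X).$$

*Proof.* The function $U(y)=u^\dagger(y/n)$ has total variation $Vn$ on $\mathbb R^2/n\mathbb Z^2$. Hence $\|U(\cdot+e_i)-U\|_{L^1}\le Vn$, which gives (2.2).

Let $W$ be the mollification of $U$ at scale $R$. Then

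$$\int|DW|\le Vn,\qquad \|D^2W\|_{L^1}\le Cn/R,\qquad \|W-U\|_{L^1}\le CRn .$$

The vector of unit forward differences of $W$ differs from $DW$ by at most $C\|D^2W\|_{L^1}$ in $L^1$. By Jensen's inequality, the cell averages $u^R$ of $W$ have the stated properties.

Finally, choose $\zeta$ with $-\int u^\dagger\operatorname{div}\zeta>V-\varepsilon$. Since $n\operatorname{div}\zeta_n(x)=(\operatorname{div}\zeta)(x/n)+O(1/n)$, summation by parts gives the bound for $\langle\zeta_n,\nabla u_t\rangle$. It also gives $|\langle\zeta_n,\nabla w\rangle|\le C_\varepsilon\|w\|_1/n$, and (2.3) follows from $\mathrm{TV}(u)\ge\langle\zeta_n,\nabla u\rangle$. □

### 2.2. Noise model

The following conditions are in force throughout.

**Assumption 2.2.** *The variables $\eta(x)$ are independent. There are constants $p\in(0,\frac12]$, $\delta>0$ and $C_0>0$ such that for large $n$:*

- *(N1) $\mathbb E\exp(|\eta(x)|/C_0)\le2$ for all $x$, and $n^{-2}\mathbb E\|\eta\|_1\to\delta$.*
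- *(N2) $\mathbb P(\pm\eta(x)>0)\le p$ for all $x$, and $\sup_{n,x}\mathbb P(\pm\eta(x)>t)<\frac12$ for each $t>0$.*
- *(N3) There are a sign $s$ and a square of side at least $n/C_0$ on which $\mathbb P(s\eta(x)>t)\ge p-C_0t$ for all $t>0$.*

By symmetry we take $s=+1$ in the proofs. Three examples from [5] satisfy the assumption.

- Salt-and-pepper noise of density $0<d<1$ has $p=\delta=d/2$. Here we need $0\le u^\dagger\le1$, with $u^\dagger$ bounded away from $0$ or from $1$ on some open set. One point of continuity is enough for the latter.
- Positive Gaussian impulses $|N(0,\frac14)|$ of density $0<d\le\frac12$ have $p=d$ and $\delta=d/\sqrt{2\pi}$.
- Centered Laplace noise has $p=\frac12$.

By (N1), w.h.p. $\|\eta\|_1=(\delta+o(1))n^2$ and $\max|\eta|\le3C_0\log n$. We measure how much better $u$ fits the data than $u_t$ by

$$g(u)=\|\eta\|_1-\varphi(u)=G(Kw),\qquad G(z)=\|\eta\|_1-\|z-\eta\|_1 .$$

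The function $G$ is $1$-Lipschitz in ℓ¹ and additive over disjoint supports. By (2.1),

$$(2.4)\qquad |g(u)|\le\|w\|_1,\qquad |g(u)-G(w)|\le\omega\,\mathrm{TV}(w).$$

Comparing a minimizer with $u_t$ gives

$$(2.5)\qquad g(u)\ge\alpha\big(\mathrm{TV}(u)-Mn\big)\qquad(u\in\mathcal M_\alpha).$$

We begin with a coarse upper bound for $g$.

**Lemma 2.3.** *For each $\varepsilon\in(0,1)$ there are $c\in(0,\frac12]$ and $C$ such that w.h.p.*

$$g(u)+c\|w\|_1\le C\,\mathrm{TV}(w)+2c\varepsilon n^2\qquad(u\in X).$$

*Proof.* Choose $c$ with $2c\le1-2\sup\mathbb P(\pm\eta(x)>\varepsilon)$. For a rectangle $Q$ put

$$S^\pm_s=\sum_{x\in Q}\big(2\cdot1_{\{\pm\eta(x)>s\}}-1\big),\qquad G_Q(t)=\sum_{x\in Q}\big(|\eta(x)|-|\eta(x)-t|\big).$$

Then $S_s^\pm$ is nonincreasing in $s$, and $G_Q(\pm t)=\int_0^tS^\pm_s\,ds$ for $t\ge0$. Let

$$Y_Q=\sup_{t\in\mathbb R}\big[G_Q(t)+c|Q|(|t|-\varepsilon)\big]_+ .$$

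We always have $Y_Q\le2\sum_Q|\eta|$. If both $S^\pm_\varepsilon\le-c|Q|$, then $Y_Q\le\max(S_0^+,S_0^-,0)$. By Chebyshev's inequality this condition fails with probability at most $2/(c^2|Q|)$. Since $S_0^\pm$ has nonpositive mean and variance at most $|Q|$, the Cauchy–Schwarz inequality gives $\mathbb EY_Q\le C_\varepsilon|Q|^{1/2}$.

Tile the torus by rectangles with sides between $R$ and $2R$, where $R$ is fixed and so large that $\mathbb EY_Q\le c\varepsilon|Q|/2$. By independence, w.h.p. $\sum_QY_Q\le c\varepsilon n^2$. The tilewise average $\bar w$ of $w$ then satisfies $G(\bar w)+c\|\bar w\|_1\le2c\varepsilon n^2$. The claim follows from (2.4) and the Poincaré inequality $\|w-\bar w\|_1\le CR\,\mathrm{TV}(w)$. □

## 3. Behavior of minimizers

### 3.1. Noise estimate

For $p<\frac12$, the noise can be fitted cheaply only near rare clusters of impulses of equal sign. The next theorem expresses this by a weight $b$ that may reach the order of $\alpha_*$ but is much smaller on average. Its proof is given in Appendix A.

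**Theorem 3.1.** *Let $p<\frac12$ and $a,\varepsilon>0$. There are constants $c,C$ and, for large $n$, a random function $b:\mathbb Z_n^2\to[0,a\alpha_*]$ with*

$$|\nabla b(x)|\le C(\log n)^{-1/2},\qquad \mathbb E\,b(x)\le C\log\log n$$

*for all $x$, such that w.h.p.*

$$(3.1)\qquad g(u)+c\|w\|_1\le\sum_xb(x)|\nabla w(x)|+n^{2-a^2+\varepsilon}\qquad(u\in X).$$

*The constants depend only on $p,a,\varepsilon,\omega$, and no property of $u_t$ is used.*

Together with (2.5), this gives w.h.p., for all $\alpha\ge0$ and $u\in\mathcal M_\alpha$,

$$(3.2)\qquad c\|w\|_1+(\alpha-a\alpha_*)\mathrm{TV}(u)\le(\alpha+a\alpha_*)Mn+n^{2-a^2+\varepsilon}.$$

### 3.2. Parameters above the critical value

**Theorem 3.2.** *Let $p<\frac12$, $a>1$ and $\bar\alpha=o(n)$. Then w.h.p., uniformly in $\alpha\in[a\alpha_*,\bar\alpha]$ and $u\in\mathcal M_\alpha$,*

$$\mathrm{TV}(u)=(V+o(1))n,\qquad \operatorname{err}(u)=o(\alpha/n),\qquad \varphi(u)=(\delta+o(1))n^2 .$$

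*Proof.* Fix $a'\in(1,a)$ and put $\beta=a'\alpha_*$. Apply Theorem 3.1 at level $a'$, with $\varepsilon$ so small that the remainder is at most $n$. By (2.2) and Markov's inequality, w.h.p. $\sum b|\nabla u_t|=o(\alpha_*n)$.

Comparison with $u^R$ for $R=\sqrt\alpha$ gives $\alpha\mathrm{TV}(u)-g(u)\le\alpha Vn+C\sqrt\alpha\,n$. Adding (3.1), we obtain

$$(3.3)\qquad c\|w\|_1+\sum(\alpha-b)|\nabla u|\le(V+o(1))\alpha n .$$

Let $\theta>0$, and take $\zeta$ from Lemma 2.1 with tolerance $\theta$. For $\beta\le\alpha'\le\alpha$ we have

$$\|\operatorname{div}((\alpha'-b)\zeta_n)\|_\infty\le C_\theta\bar\alpha/n+C\max|\nabla b|=o(1).$$

Since $\alpha'-b\ge0$, summation by parts yields

$$(3.4)\qquad \sum(\alpha'-b)|\nabla u|\ge\langle(\alpha'-b)\zeta_n,\nabla u_t+\nabla w\rangle\ge\alpha'(V-\theta)n-o(\alpha_*n)-o(1)\|w\|_1 .$$

With $\alpha'=\alpha$, (3.3) and (3.4) give $(c-o(1))\|w\|_1\le(\theta+o(1))\alpha n$. With $\alpha'=\beta$ they give

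$$(\alpha-\beta)\mathrm{TV}(u)\le(\alpha-\beta)Vn+(\theta+o(1))\alpha n .$$

Here $\alpha/(\alpha-\beta)\le a/(a-a')$ and $\theta$ is arbitrary. Hence $\operatorname{err}(u)=o(\alpha/n)$ and $\mathrm{TV}(u)\le(V+o(1))n$. The lower bound for $\mathrm{TV}(u)$ follows from (2.3), and the formula for $\varphi(u)$ from (2.4). □

### 3.3. Parameters below the critical value

**Theorem 3.3.** *Let $u_t$ be any sequence of images satisfying (2.2).*

*(i) For $p\le\frac12$, w.h.p. all $u\in\mathcal M_\alpha$ with $0\le\alpha\le1$ satisfy $\mathrm{TV}(u)\ge cn^2$ and $\operatorname{err}(u)\ge c$.*

*(ii) For $p<\frac12$, $0<a<1$ and $\varepsilon>0$, w.h.p. all $u\in\mathcal M_\alpha$ with $0\le\alpha\le a\alpha_*$ satisfy*

$$\mathrm{TV}(u)\ge n^{2-a^2-\varepsilon},\qquad \operatorname{err}(u)\ge n^{-a^2-\varepsilon}.$$

*At $\alpha=a\alpha_*$ the reverse inequalities hold w.h.p. with $+\varepsilon$ in place of $-\varepsilon$.*

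*Proof.* Comparison with $u_t+z$ shows that for all $z\in X$ and $u\in\mathcal M_\alpha$,

$$(3.5)\qquad g(u)\ge G(z)-(\alpha+\omega)\mathrm{TV}(z)-\alpha Mn .$$

We construct $z$ from bumps placed on clusters of impulses. Let $\Omega$ be the disc (isotropic case) or the axis-parallel square (anisotropic case) of area one. Fix $0<\theta<t<1$ and $0<\tau<p/C_0$. Choose $H\in C_c^\infty(\mathbb R^2)$ with $0\le H\le1$, $H=1$ on $\Omega$, $\int H<1+\theta$ and $\int|DH|<\kappa+\theta$. Put $h(x)=H(x/L)$ and $A=\mathbb Z^2\cap L\Omega$. Then $|A|/L^2\to1$, and for large $L$

$$\mathrm{TV}(h)\le(\kappa+\theta)L,\qquad t|A|-\sum_{x\notin A}h(x)\ge(t-\theta)L^2 .$$

For $L=o(n)$, the square in (N3) contains at least $cn^2/L^2$ translates of $h$ with disjoint supports. Call a translate good if $\eta>\tau$ on at least $(1+t)|A|/2$ pixels of its copy of $A$. These events are independent, and a good translate satisfies

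$$(3.6)\qquad G(\tau h)-(\alpha+\omega)\mathrm{TV}(\tau h)\ge\tau L\big[(t-\theta)L-(\alpha+\omega)(\kappa+\theta)\big].$$

Let $z$ be $\tau$ times the sum of the $N$ good translates. Whenever the right-hand side of (3.6) is at least one, (3.5) gives $g(u)\ge N-\alpha Mn$.

For (i), take $t=\frac12$, $\theta=\frac14$, $\tau=p/(2C_0)$ and a large fixed $L$. Each translate is good with probability at least $(p/2)^{|A|}$, so w.h.p. $g(u)\ge cn^2$. The error bound follows from (2.4). The bound for $\mathrm{TV}(u)$ follows from (2.2) and Lemma 2.3 with small $\varepsilon$.

For (ii), we may assume $a^2+\varepsilon<1$. Take $L=(\kappa+2\theta)a\alpha_*/(t-\theta)$, so that the right-hand side of (3.6) tends to infinity uniformly in $\alpha\le a\alpha_*$. By Stirling's formula for the binomial distribution, a translate is good with probability at least $\exp(-(D_{p'}(t)+o(1))L^2)$, where $p'=p-C_0\tau$. Moreover

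$$D_{p'}(t)L^2=\frac{2vD_{p'}(t)}{(t-\theta)^2}\Big(1+\frac{2\theta}{\kappa}\Big)^2a^2\log n .$$

Choose $t$ nearly optimal in the definition of $v$, and then $\theta$ and $\tau$ small. The probability is then at least $n^{-a^2-\varepsilon/4}$, so w.h.p. $N\ge2n^{2-a^2-\varepsilon/2}$ and $g(u)\ge n^{2-a^2-\varepsilon/2}$. The error bound again follows from (2.4). Theorem 3.1 at level $2$ gives $g(u)\le2\alpha_*(\mathrm{TV}(u)+Mn)+1$, which yields the bound for $\mathrm{TV}(u)$.

The reverse inequalities follow from (3.2) at a level slightly below $a$. □

## 4. Parameter choice rule

In this section $p<\frac12$. We call $(\alpha,u)$ a *balanced pair* if $\alpha>0$, $u\in\mathcal M_\alpha$ and $\gamma\varphi(u)=\alpha\mathrm{TV}(u)$. In (1.2) we fix an arbitrary selection $u_\alpha\in\mathcal M_\alpha$ for $\alpha\ge0$, and write $u_k=u_{\alpha_k}$.

For any $\bar\alpha=o(n)$, w.h.p.

$$(4.1)\qquad \varphi(u)\le(\delta+o(1))n^2,\qquad \mathrm{TV}(u)\ge(V-o(1))n\qquad(0\le\alpha\le\bar\alpha,\ u\in\mathcal M_\alpha).$$

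The first bound follows from (2.5). The second follows from monotonicity and Theorem 3.2 at the parameter $2\max(\bar\alpha,\alpha_*)$.

### 4.1. Admissible weights

**Theorem 4.1.** *Let $\gamma=\sigma-1>0$ and $0<\alpha_0=o(n)$ be deterministic sequences.*

*(i) Suppose $\limsup\gamma/\gamma_*<1$. Then w.h.p. every balanced pair has $\operatorname{err}(u)\ge c$. The iterates satisfy $\alpha_2=o(1)$, $\alpha_k\le C\gamma$ for $k\ge3$, and $\operatorname{err}(u_k)\ge c$ for $k\ge2$. If $K=I$, then $u_k=f$ for $k\ge2$.*

*(ii) Suppose $\liminf\gamma/\gamma_*>1$, $\gamma\to0$ and $\liminf\alpha_0/\alpha_*>1$. Then w.h.p., uniformly in $k\ge1$,*

$$\alpha_k=(1+o(1))\frac{\gamma\delta n}{V},\qquad \operatorname{err}(u_k)=o(\gamma).$$

*The sequence $\alpha_k$ converges, and its limit forms a balanced pair with every cluster point of $u_k$.*

*(iii) Suppose $\liminf\gamma>0$, and that*

$$(4.2)\qquad \sup_{Z\in BV,\ Z\ne u^\dagger}\ \frac{V-\int|DZ|}{\|Z-u^\dagger\|_{L^1}}=\infty .$$

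*Then w.h.p. every balanced pair has $\operatorname{err}(u)\ge c$.*

Condition (4.2) holds for the indicator of a square in the isotropic case (cut off a corner), and for the indicator of a disc in the anisotropic case (cut off a horizontal cap). So the requirement $\sigma\to1$ cannot be dropped.

*Proof.* Write $T(u)=\gamma\varphi(u)/\mathrm{TV}(u)$, so that $\alpha_{k+1}=T(u_k)$.

(i) Choose $a$ with $\limsup\gamma/\gamma_*<a<1$. By (4.1) and Theorem 3.3, w.h.p. every $u\in\mathcal M_\alpha$ satisfies

$$(4.3)\qquad T(u)\le\begin{cases}a\alpha_*&\text{if }\alpha\le\alpha_0,\\ n^{-c}&\text{if }\alpha\le a\alpha_*,\\ C\gamma&\text{if }\alpha\le1.\end{cases}$$

Applying these bounds in turn proves the claims on $\alpha_k$, and Theorem 3.3(i) bounds the error. If $K=I$, then $\mathcal J_\alpha(u)-\mathcal J_\alpha(f)\ge(1-4\alpha)\|u-f\|_1$, so $\mathcal M_\alpha=\{f\}$ for $\alpha<\frac14$.

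Now let $(\alpha,u)$ be any balanced pair with $\operatorname{err}(u)\le\theta$. If the constant $\theta$ is small enough, (2.3) and (2.4) give $\alpha=T(u)\le a\alpha_*$. Then $\alpha\le n^{-c}$ by (4.3), which contradicts Theorem 3.3(i) for small $\theta$.

(ii) Choose $a>1$ below both lower limits, and put $\bar\alpha=\max(\alpha_0,2\gamma\delta n/V)$. For $\alpha\in[a\alpha_*,\bar\alpha]$, Theorem 3.2 gives

$$T(u_\alpha)=(1+o(1))\frac{\gamma\delta n}{V}=(1+o(1))\frac{\gamma}{\gamma_*}\alpha_* .$$

Hence the interval is invariant, and both formulas follow from Theorem 3.2. The map $\alpha\mapsto T(u_\alpha)$ is nondecreasing, so $\alpha_k$ is monotone, as in [5, Lemma 4.2]. We pass to the limit in the minimality of $u_k$ and in $\alpha_{k+1}\mathrm{TV}(u_k)=\gamma\varphi(u_k)$ to obtain the last claim.

(iii) Let $\gamma\ge\gamma_0>0$. By (4.2) and mollification there is a smooth $Z$ with $V'=\int|DZ|<V$ and

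$$\|Z-u^\dagger\|_{L^1}<\tfrac12\gamma_0\delta\,(1-V'/V).$$

Put $z(x)=Z(x/n)$, so that $\mathrm{TV}(z)=(V'+o(1))n$. Let $(\alpha,u)$ be a balanced pair with $\operatorname{err}(u)\le\theta$, where $\theta$ is small. Minimality gives $\alpha(\mathrm{TV}(u)-\mathrm{TV}(z))\le\|u-z\|_1$. We substitute $\alpha=T(u)$ and use (2.3) and $\varphi(u)\ge\delta n^2/2$ to get

$$\frac{\gamma_0\delta}{2}\Big(1-\frac{V'}{V-\varepsilon-C_\varepsilon\theta}\Big)\le\|Z-u^\dagger\|_{L^1}+\theta+o(1).$$

This is false if first $\varepsilon$ and then $\theta$ are chosen small enough. □

**Remark 4.2.** Some condition on $\alpha_0$ is needed in (ii). If $\alpha_0=1$ and $\gamma\to0$, the last case of (4.3) still applies and keeps all later iterates below $C\gamma$. The choice $\alpha_0=\sqrt n$ is always admissible.

### 4.2. A rule without a weight

The threshold involves $p$, $\delta$ and $V$, which are unknown in practice. It can nevertheless be read off from the data. Let

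$$(4.4)\qquad \hat\gamma=\min\Big\{\frac{\alpha\,\mathrm{TV}(u)}{\|Ku-f\|_1}:\ n^{-1/2}\le\alpha\le n^{1/2},\ u\in\mathcal M_\alpha\Big\},$$

where the quotient is $+\infty$ if its denominator vanishes. The pairs $(\alpha,u)$ form a compact set, so the minimum is attained whenever $f$ is nonconstant. Let $(\hat\alpha,\hat u)$ be any minimizing pair. Thus $1+\hat\gamma$ is the smallest weight for which (1.1) has a solution in the search interval.

**Theorem 4.3.** *W.h.p. $\hat\gamma=(1+o(1))\gamma_*$ and $\hat\alpha=(1+o(1))\alpha_*$.*

*Proof.* Fix $0<a'<1<a$. Theorem 3.2 at $\alpha=a\alpha_*$ gives $\hat\gamma\le(a+o(1))\gamma_*$.

By Theorem 3.3 and the bound for $\varphi$ in (4.1), the quotient in (4.4) is at least $cn^{-1/2}$ for $n^{-1/2}\le\alpha\le1$, and at least $n^{-1+c}$ for $1\le\alpha\le a'\alpha_*$. Both bounds are of larger order than $\alpha_*/n$, so $\hat\alpha>a'\alpha_*$.

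Finally, (4.1) gives $\hat\gamma\ge(1-o(1))\gamma_*\hat\alpha/\alpha_*$. Letting $a$ and $a'$ tend to one completes the proof. □

We now drop the fixed scene and consider the classes

$$\mathcal U_n(M)=\big\{u\in X:\ \mathrm{TV}(u)\le Mn,\ \ \|u-\operatorname{mean}(u)\|_1\ge n^2/M\big\}.$$

The images of Section 2.1 belong to $\mathcal U_n(M)$ for some $M$ and all large $n$.

**Theorem 4.4.** *(i) For every sequence $u_t\in\mathcal U_n(M)$ with noise satisfying Assumption 2.2 and $p<\frac12$, w.h.p.*

$$\operatorname{err}(\hat u)\le C\frac{\sqrt{\log n}}{n},$$

*where $C$ depends only on $M,p,\delta,\omega$.*

*(ii) For salt-and-pepper noise of any density $0<d<1$ there is a sequence $u_t\in\mathcal U_n(5)$ with values in $\{\frac14,\frac34\}$ such that w.h.p.*

$$\inf_{\alpha\ge0}\ \inf_{u\in\mathcal M_\alpha}\operatorname{err}(u)\ge c\frac{\sqrt{\log n}}{n}.$$

*Proof.* (i) We use (3.2) with $a=2$ and $\varepsilon=1$. At $\alpha=3\alpha_*$ it gives $\mathrm{TV}(u)\le Cn$ and $\|w\|_1\le C\alpha_*n$. Hence $\varphi(u)\ge\delta n^2/2$ there, and $\hat\gamma\le C\alpha_*/n$. By (2.5), $\varphi\le2\delta n^2$ on the search interval, so

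$$\hat\alpha\,\mathrm{TV}(\hat u)\le C\alpha_*n .$$

Theorem 3.3 gives $\hat\alpha\ge\alpha_*/2$ as in the preceding proof. Therefore $\mathrm{TV}(\hat u)\le Cn$.

At $\alpha=2\sqrt n$, (3.2) gives $\|w\|_1\le Cn^{3/2}$. The Poincaré inequality $\|u-\operatorname{mean}(u)\|_1\le Cn\,\mathrm{TV}(u)$ then yields $\mathrm{TV}(u)\ge cn$. By monotonicity $\mathrm{TV}(\hat u)\ge cn$, and thus $\hat\alpha\le C\alpha_*$. Inserting the upper bounds for $\hat\alpha$ and $\mathrm{TV}(\hat u)$ into (3.2) gives $\|\hat u-u_t\|_1\le C\alpha_*n$.

(ii) Let $z=\frac14$ on the first $\lfloor n/2\rfloor$ rows and $z=\frac34$ on the others. Put $l=\lfloor\alpha_*/2\rfloor$. We obtain $u_t$ by adding $\frac12$ to $z$ on $l$ consecutive rows starting at row $\lfloor n/4\rfloor$. For large $n$, $u_t\in\mathcal U_n(5)$ and Assumption 2.2 holds. For $\alpha\le l$, Theorem 3.3(ii) gives $\operatorname{err}(u)\ge n^{-1/2}$ w.h.p.

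Let $\alpha>l$ and $m=\|u_t-z\|_1=nl/2$. If $S$ denotes the shift by $l$ rows, then $\|Su_t-u_t\|_1=l\,\mathrm{TV}(z)+2m$. Hence

$$l\,\mathrm{TV}(u)\ge\|Su-u\|_1\ge l\,\mathrm{TV}(z)+2m-2\|w\|_1 .$$

Minimality gives $\alpha(\mathrm{TV}(u)-\mathrm{TV}(z))\le\|u-z\|_1\le m+\|w\|_1$. Together these inequalities imply $2m-2\|w\|_1\le m+\|w\|_1$, that is, $\|w\|_1\ge nl/6$. □

## 5. The borderline case

For $p=\frac12$ the signs of the noise need not have a negative drift, and the threshold changes order. For an array $h$ on the box $\{1,\dots,m\}^2\subset\mathbb Z^2$ put

$$\Gamma_m(h)=\max_{A\ne\emptyset}\ \frac{1}{|\partial A|}\sum_{x\in A}h(x),$$

where $A$ ranges over the subsets of the box.

We use the following result [7, Theorem 1.6]. Let $h$ be independent standard Gaussian, and let $S_N$ be the maximum of the same quotient over connected sets $A\subset[-N,N]^2$ containing the origin. Then $c(\log N)^{3/4}\le\mathbb ES_N\le C(\log N)^{3/4}$ for $N\ge3$. We first transfer this to random signs.

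**Lemma 5.1.** *Let $r$ be an array of independent symmetric signs. Then $\mathbb P(\Gamma_m(r)\le C(\log m)^{3/4})\to1$. If $m=k^3$ with $k$ a large integer, then $\mathbb P(\Gamma_m(r)\ge c(\log m)^{3/4})\ge1/m$.*

*Proof.* The maximum defining $\Gamma_m$ is attained on a connected set. So for Gaussian $h$, $\Gamma_m(h)$ is at most the maximum of $m^2$ translates of $S_m$. Each translate is $\frac14$-Lipschitz in the Euclidean norm, because $|\partial A|\ge4|A|^{1/2}$. Gaussian concentration [2, Theorem 5.5] therefore gives, for $s=(\log m)^{3/4}$,

$$\mathbb E\exp(s\Gamma_m(h))\le m^2\exp(Cs^2).$$

Take $r=\operatorname{sign}h$, so that $\mathbb E[h\mid r]=\sqrt{2/\pi}\,r$. Since $\Gamma_m$ is convex and positively homogeneous, the inequalities of Jensen and Markov prove the first claim.

For the second, divide the box into $k^2$ squares of side $k^2$. Let $\tilde r$ be the $k\times k$ array of their sums divided by $k^2$. Restricting $A$ to unions of squares shows $\Gamma_m(r)\ge\Gamma_k(\tilde r)$.

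A normalized sum of $N$ signs has Kantorovich distance at most $N^{-1/2}$ from a standard Gaussian [8]. Hence $\tilde r$ can be coupled to an independent standard Gaussian array $h$ with $\mathbb E\|\tilde r-h\|_1\le1$, and

$$\mathbb E\Gamma_m(r)\ge\mathbb E\Gamma_k(h)-1\ge c(\log m)^{3/4}.$$

Since $\Gamma_m(r)\le m/4$, it exceeds half its mean with probability at least $1/m$. □

**Theorem 5.2.** *Let $p=\frac12$, let $u_t$ be as in Section 2.1, and put $\beta_*=(\log n)^{3/4}$. There are constants $0<c_1<C_1$ such that the following hold w.h.p. for deterministic $\gamma>0$ and $0<\alpha_0=o(n)$.*

*(i) If $\gamma\le c_1\beta_*/n$, the conclusions of Theorem 4.1(i) hold.*

*(ii) If $C_1\beta_*/n\le\gamma\to0$ and $\alpha_0\ge C_1\beta_*$, then $c\gamma n\le\alpha_k\le C\gamma n$ and $\operatorname{err}(u_k)=o(1)$, uniformly in $k\ge1$.*

*(iii) The rule (4.4) gives $\hat\alpha,\,n\hat\gamma\in[c\beta_*,C\beta_*]$ and $\operatorname{err}(\hat u)=o(1)$.*

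*Proof.* Let $\sqrt n\le\bar\alpha=o(n)$, and consider $u\in\mathcal M_\alpha$ with $\alpha\le2\bar\alpha$. Put $\xi^\pm(x)=2\cdot1_{\{\pm\eta(x)>0\}}-1$. Then

$$(5.1)\qquad |\eta(x)|-|\eta(x)-t|\le\xi^+(x)\,t_++\xi^-(x)\,t_-\qquad(t\in\mathbb R).$$

Each array $\xi^\pm$ can be coupled below an array of symmetric signs. Identify the torus with a box in $\mathbb Z^2$ and extend $w$ by zero. This adds at most $C(\mathrm{TV}(w)+\|w\|_1/n)$ to its total variation. Lemma 5.1, integrated over the level sets of $w_\pm$, therefore gives w.h.p.

$$G(w)\le C\beta_*\big(\mathrm{TV}(w)+\|w\|_1/n\big).$$

Also $\|w\|_1\le\varphi(u)+\|\eta\|_1+\omega\mathrm{TV}(w)\le Cn^2+\omega\mathrm{TV}(w)$. Thus

$$(5.2)\qquad g(u)\le C_2\beta_*\big(\mathrm{TV}(u)+n\big).$$

For $\alpha\ge2C_2\beta_*$, (2.5) and (5.2) give $\mathrm{TV}(u)\le(2M+1)n$. Whenever $\mathrm{TV}(u)\le Cn$, Lemma 2.3 and the bound $g(u)\ge-\alpha Mn=-o(n^2)$ give $\operatorname{err}(u)=o(1)$. By (2.3) and (2.4) we conclude that

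$$(5.3)\qquad (V-o(1))n\le\mathrm{TV}(u)\le Cn,\quad \varphi(u)=(\delta+o(1))n^2,\quad \operatorname{err}(u)=o(1)$$

for $2C_2\beta_*\le\alpha\le2\bar\alpha$. In particular, (4.1) remains valid.

For small $\alpha$, take $m=\lfloor n^{1/50}\rfloor^3$ and $\tau=m^{-4}$. Place $cn^2/m^2$ disjoint boxes of side $m$ in the square of (N3). In each box, the array $2\cdot1_{\{\eta>\tau\}}-1$ dominates an array of symmetric signs, except with probability at most $C_0m^{-2}$. By Lemma 5.1, with probability at least $1/(2m)$ the box contains a nonempty set $A$ with $G(\tau1_A)\ge2c_2\beta_*\tau|\partial A|$, for some constant $c_2>0$.

For $\alpha\le c_2\beta_*$ and large $n$, each such function $\tau1_A$ contributes at least $\tau$ to the right-hand side of (3.5). The boxes are independent, so w.h.p. $g(u)\ge cn^2m^{-7}-\alpha Mn\ge n^{3/2}$. By (5.2),

$$(5.4)\qquad \mathrm{TV}(u)\ge n^{4/3}\qquad(0\le\alpha\le c_2\beta_*).$$

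For small $c_1$, (4.1), (5.4) and Theorem 3.3(i) give (4.3) with $c_2\beta_*$ in place of $a\alpha_*$. The proof of Theorem 4.1(i) then yields (i).

For (ii), take $\bar\alpha=\max(\sqrt n,\alpha_0,C\gamma n)$. If $C$ and $C_1$ are large, (5.3) shows that $[2C_2\beta_*,\bar\alpha]$ is invariant under (1.2) and gives both claims.

For (iii), (5.3) gives $\hat\gamma\le C\beta_*/n$. As in Theorem 4.3, (5.4) and Theorem 3.3(i) exclude $\hat\alpha\le c_2\beta_*$, while (4.1) gives $\hat\gamma\ge c\hat\alpha/n$. This proves the bounds for $\hat\alpha$ and $\hat\gamma$. Finally $\mathrm{TV}(\hat u)=\hat\gamma\varphi(\hat u)/\hat\alpha\le Cn$, so $\operatorname{err}(\hat u)=o(1)$ as above. □

## 6. Conclusion

For a fixed scene and kernel and $p<\frac12$, the balancing principle admits consistent solutions if $\sigma-1$ tends to zero and exceeds $\gamma_*$ by a fixed factor, and admits none if it falls short of $\gamma_*$ by a fixed factor. For isotropic total variation and salt-and-pepper noise of density $d$, the threshold is

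$$\sigma-1=\frac{V}{d}\sqrt{\frac{2\,v(d/2)}{\pi}}\ \frac{\sqrt{\log n}}{n}.$$

The rule (4.4) finds this threshold from the data, and under salt-and-pepper noise it attains the best worst-case order that any parameter choice for $(\mathcal P)$ can achieve on the classes $\mathcal U_n(M)$, $M\ge5$.

The results are asymptotic and concern exact minimizers; we report no numerical experiments. The proofs neglect $\log\log n$ and the kernel width against $\sqrt{\log n}$, and the constants in the lower bounds can be very small. The theorems therefore make no prediction for the image sizes and kernels used in [5]. Two problems remain open: the threshold for kernels whose width grows at least like $\sqrt{\log n}$, and the existence of a sharp constant for $p=\frac12$.

## A. Proof of Theorem 3.1

The first lemma replaces the coarea formula, which fails for isotropic discrete total variation.

**Lemma A.1.** *Let $z:\mathbb Z^2\to\mathbb R$ have finite support. Put $A_t=\{z>t\}$ for $t>0$ and $A_t=\{z<t\}$ for $t<0$. There is an absolute constant $C_3$ such that for all $m\ge1$,*

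$$\int_{\mathbb R}|\partial A_t|\,dt\le\sqrt2\,\mathrm{TV}(z),\qquad \kappa\int_{\{|A_t|\ge m\}}|A_t|^{1/2}\,dt\le(1+C_3m^{-1/4})\,\mathrm{TV}(z).$$

*Proof.* The first integral equals the anisotropic total variation of $z$, which gives the first bound.

Regard $z$ as a piecewise constant function on $\mathbb R^2$, and let $W$ be its mollification at scale $R\ge1$. The unit forward differences of $W$ are the mollification of $\nabla z$, so their norm has integral at most $\mathrm{TV}(z)$. They differ from $DW$ in $L^1$ by at most $C\|D^2W\|_{L^1}\le C\,\mathrm{TV}(z)/R$.

Define $E_t$ from $W$ as $A_t$ was defined from $z$. The coarea formula and the isoperimetric inequality give

$$\kappa\int|E_t|^{1/2}dt\le\int|DW|\le(1+C/R)\,\mathrm{TV}(z).$$

Moreover $\int|A_t\triangle E_t|\,dt=\|W-z\|_{L^1}\le CR\,\mathrm{TV}(z)$. If $|A_t|\ge m$, then $|A_t|^{1/2}\le|E_t|^{1/2}+m^{-1/2}|A_t\triangle E_t|$. Integrate and take $R=m^{1/4}$. □

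**Lemma A.2.** *Let $p<\frac12$ and $v'>v(p)$. There are $c\in(0,\frac12]$ and $s_0>0$ with the following property. Let $\xi(x)$ be independent signs on a finite nonempty set $Q\subset\mathbb Z^2$ with $\mathbb P(\xi(x)=1)\le p$, and let $B\ge s_0^{-1}\log(4|Q|)$. Then for all $\lambda>0$,*

$$\mathbb P\Big(\exists A\subset Q:\ \sum_{x\in A}(\xi(x)+2c)>\lambda|A|^{1/2}+B|\partial A|\Big)\le3\exp\Big(-\frac{\lambda^2}{2v'}\Big).$$

*Proof.* For $s\ge0$, the definition of $v$ and $D_p\ge0$ give

$$\log\mathbb Ee^{s\xi(x)}\le\Lambda(s):=\log\big(pe^s+(1-p)e^{-s}\big)=\sup_{|t|<1}\big(st-D_p(t)\big)\le\frac{vs^2}{2}.$$

Since $\Lambda'(0)=2p-1<0$, there is $s_0>0$ with $\Lambda(s_0)<0$. Choose $c$ so small that $\Lambda(s_0)+2cs_0\le0$ and $v+4c/s_0\le v'$. Then $\Lambda(s)+2cs\le v's^2/2$ for $s\ge s_0$.

Fix $A\neq\emptyset$ and put $s=\lambda/(v'|A|^{1/2})$. If $s\ge s_0$, Chernoff's bound at $s$ shows that the probability for this $A$ is at most

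$$\exp\Big(-\frac{\lambda^2}{2v'}-s_0B|\partial A|\Big).$$

If $s<s_0$, Chernoff's bound at $s_0$ gives the same estimate, because then $s_0\lambda|A|^{1/2}>\lambda^2/v'$.

The set $A$ is determined by $\partial A$, which is a subset of the at most $4|Q|$ edges meeting $Q$. Hence

$$\sum_Ae^{-s_0B|\partial A|}\le\Big(1+\frac1{4|Q|}\Big)^{4|Q|}\le3.\qquad\square$$

*Proof of Theorem 3.1.* Choose $a'\in(0,a)$ with $a'^2>a^2-\varepsilon/2$. Then fix $v'>v$ and $m$ such that

$$(\mathrm A.1)\qquad (1+C_3m^{-1/4})\,a'\sqrt{v'/v}<a,$$

and take $c$ and $s_0$ from Lemma A.2.

*Local estimates.* Let $R=\lceil\log n\rceil$, and choose nodes in $\mathbb Z_n$ with gaps between $R$ and $2R$. The tensor products $\chi_j$ of the corresponding hat functions form a partition of unity with $|\nabla\chi_j|\le C/R$. Their supports $Q_j$ are rectangles with at most $16R^2$ pixels, and each pixel lies in at most four of them. For large $n$ we may regard each $Q_j$, together with its neighboring pixels, as a subset of $\mathbb Z^2$.

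Let $\xi^\pm$ be as in (5.1), and put $B=s_0^{-1}\log(64R^2)$. Let $\lambda_j$ be the smallest $\lambda\ge0$ such that

$$\sum_{x\in A}(\xi^\pm(x)+2c)\le\lambda|A|^{1/2}+B|\partial A|$$

for both signs and all $A\subset Q_j$. By Lemma A.2,

$$(\mathrm A.2)\qquad \mathbb P(\lambda_j>\lambda)\le6\exp(-\lambda^2/(2v')).$$

For $0<|A|<m$ we use instead the trivial bound $\sum_A(\xi^\pm+2c)\le2m\le m|\partial A|$.

Let $z$ be supported in $Q_j$. Integrating over its level sets and applying Lemma A.1 gives

$$(\mathrm A.3)\qquad \sum_x\big[(\xi^++2c)z_++(\xi^-+2c)z_-\big]\le\beta_j\mathrm{TV}(z),$$

where

$$\beta_j=(1+C_3m^{-1/4})\frac{\lambda_j}{\kappa}+\sqrt2\,(B+m).$$

*The weight.* Call $j$ regular if $\lambda_j\le a'\sqrt{2v'\log n}$, and define

$$b=\omega+\sum_{j\text{ regular}}\beta_j\chi_j .$$

Since $B=O(\log\log n)$, (A.1) gives $b\le a\alpha_*$ for large $n$. Also $|\nabla b|\le C\alpha_*/R\le C(\log n)^{-1/2}$. By (A.2), $\mathbb E\lambda_j\le C$, and so $\mathbb E\,b(x)\le C\log\log n$.

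*Summation.* Write

$$G(w)+2c\|w\|_1=\sum_j\sum_x\chi_j\big(|\eta|-|\eta-w|+2c|w|\big).$$

For regular $j$, (5.1) and (A.3) with $z=\chi_jw$ bound the inner sum by $\beta_j\mathrm{TV}(\chi_jw)$. The discrete product rule

$$\partial_i(\chi_jw)(x)=\chi_j(x)\,\partial_iw(x)+w(x+e_i)\,\partial_i\chi_j(x)$$

and the bounded overlap of the supports give

$$\sum_{j\text{ regular}}\beta_j\mathrm{TV}(\chi_jw)\le\sum_x(b-\omega)|\nabla w|+\frac{C\alpha_*}{R}\|w\|_1 .$$

For large $n$ the last term is at most $c\|w\|_1$.

For irregular $j$, the inner sum is at most $2\sum_{Q_j}|\eta|$, because $2c\le1$. By (A.2), the expected number of irregular indices is at most $6n^{2-a'^2}$. So w.h.p. there are at most $n^{2-a'^2}\log n$ of them, and $\max|\eta|\le3C_0\log n$. On this event, which does not depend on $w$, their total contribution is at most $C(\log n)^4n^{2-a'^2}\le n^{2-a^2+\varepsilon}$ for large $n$. We conclude that

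$$G(w)+c\|w\|_1\le\sum_x(b-\omega)|\nabla w|+n^{2-a^2+\varepsilon}\qquad(w\in X),$$

and (3.1) follows from (2.4). □
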